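\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Val}{\mathrm{Value}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HQ}{\mathrm{H10}(\Q)}

\title{Limits of Average-Case Synthesis for Sums of Ratio Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how far the synthesis of systems with optimal average-case
behavior can be extended from one ratio objective to a sum of $k$ of
them.

For one ratio, von Essen and Jobstmann reduce synthesis to a
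fractional linear program, and memoryless strategies are optimal. We
study the instances for which they state this program: unichain Markov
decision processes whose denominators have a positive long-run average
under every strategy.

For every fixed $k\ge 2$, comparing the optimal value of such an
instance with a threshold is NP-complete. A system within a factor
$1+\eps$ of the optimum, described with counters, can be computed in
time $\eps^{-(k-1)/2}$ times a polynomial in the input size and
$\log(1/\eps)$. Under the Strong Exponential Time Hypothesis, the
exponent $(k-1)/2$ is the best possible. These lower bounds need only
a fair coin as environment, two actions, and costs at most~$10$. When
$k$ is part of the input, deciding whether an optimal finite-state
system exists is equivalent to Hilbert's tenth problem over the
rationals, which a recent preprint shows to be undecidable.
\end{abstract}

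\section{Introduction}

A ratio objective measures efficiency. It compares two costs that
accumulate along a behavior, such as the requests of a client and the
acknowledgments it receives. Von Essen and Jobstmann~\cite{EJ} showed
how to synthesize a system that minimizes the expected value of such an
objective in a probabilistic environment. Their Theorems~2 and~3 state
that this takes polynomial time and that pure memoryless strategies
are optimal.

Their running example is a server with two clients, each of which has
its own pair of cost functions. A single ratio has to pool the
clients. It compares all requests with all acknowledgments, so it
does not notice when one client starves. The obvious remedy is to
keep one ratio per client and to minimize their sum. For mean-payoff
objectives this step is free, because for a finite-state system a sum
of mean payoffs is again a mean payoff.

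In this paper, we determine what the step costs for ratio objectives.
We work with the instances for which \cite{EJ} sets up its fractional
linear program, which we call \emph{regular}: the underlying Markov
decision process (MDP) is unichain and no strategy makes a denominator
vanish in the long run. For sums of $k$ ratios on regular instances we
prove the following.
\begin{enumerate}
\item Unless $\mathrm{P}=\mathrm{NP}$, polynomial time ends at $k=1$.
  For every fixed $k\ge2$ the threshold problem is NP-complete, even
  if the environment is a fair coin and all costs are at most $10$.
\item Each further ratio costs a factor $1/\sqrt{\eps}$. For fixed
  $k$, we approximate the optimum within $1+\eps$ in time
  $\eps^{-(k-1)/2}$, up to factors polynomial in the input size and
  $\log(1/\eps)$. A smaller exponent, for any one $k\ge2$, would
  refute the Strong Exponential Time Hypothesis (SETH).
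\item For unbounded $k$, deciding whether an optimal finite-state
  system exists is equivalent to Hilbert's tenth problem over the
  rationals, $\HQ$. Hardness holds for one-state automata and a
  trivial environment.
\end{enumerate}

\paragraph{Related Work.}
Ratio objectives were introduced to synthesis by Bloem et
al.~\cite{BGHJ}, and fractional criteria for MDPs go back to
Derman~\cite{Derman}. The approach of \cite{EJ} is developed further
in~\cite{EJPV}. For several mean-payoff objectives in an MDP,
achievability is decidable in polynomial time~\cite{BBCFK}.

The closest hardness result is due to Matsui~\cite{Matsui}, who showed
that optimizing a sum of two linear ratios over a polytope is NP-hard.
His reduction is free to choose the linear constraints. In synthesis,
the only constraints are the flow equations of an MDP. Approximation
schemes for a fixed number of linear ratios were given by Depetrini
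and Locatelli~\cite{DL} and by Mittal and Schulz~\cite{MS}. Their
exponent of $1/\eps$ is at least $k-1$, and we know of no earlier
matching lower bound. Our algorithm borrows from Vavasis~\cite{Vav92}
the idea of using a grid of width $\sqrt\eps$ in the non-convex
directions only.

The gadget behind our first two lower bounds realizes a Klee--Minty
cube~\cite{KM} whose vertices project onto a parabola. Large
two-dimensional shadows of such cubes are known~\cite{GHOT}. So are
the description of polytopes by repeated reflections~\cite{KP} and
MDPs with a similar Gray-code structure~\cite{MC}. What we need in
addition is a quantitative inequality (Lemma~\ref{lem:relay}) that
forces separate runs of the gadget to agree with one another.

Velner~\cite{Velner} first connected finite-memory synthesis with
$\HQ$. He considers two-player games whose objectives combine mean
payoffs by operations such as minimum, maximum, and sum. Our instances
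have no adversary and use only sums. The undecidability of $\HQ$ is
the main result of the preprint~\cite{OpenAI}. None of our proofs
depends on it.

\section{Preliminaries}

\paragraph{Automata and ratio objectives.}
We use the model of~\cite{EJ}. Let $L$ and $A$ be finite sets of input
letters and actions. A specification is a deterministic finite
automaton $\mathcal B$ over $L\times A$ with cost functions
$c_1,d_1,\dots,c_k,d_k$ from its transitions to $\N$. If $\mathcal B$
takes the transitions $t_0t_1\dots$ on a word, then the $i$-th
\emph{ratio objective} of this word is
\[
  \mathcal R_i=\lim_{n\to\infty}\liminf_{l\to\infty}
  \frac{\sum_{j=n}^{l}c_i(t_j)}{1+\sum_{j=n}^{l}d_i(t_j)} .
\]
The model of \cite{EJ} also has a safety specification. We take it to
accept all words.

\paragraph{Systems and environments.}
A \emph{system} is a deterministic finite automaton over $L$ whose
states are labeled with actions. An \emph{environment} $\mathcal M$ is
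a finite MDP with actions $A$, rational probabilities, and states
labeled with letters of $L$. Distinct successors of a state under an
action carry distinct labels, so a system can keep track of the state.
In each step the system outputs an action $a$ and the environment moves
to a state with some label $l$. Then the system reads $l$ and
$\mathcal B$ reads $(l,a)$. The \emph{fair coin} is the environment
that emits independent uniform letters from $\{-1,1\}$ whatever the
actions are.

An \emph{instance} $I$ consists of $\mathcal B$, its cost functions,
and $\mathcal M$. Its size $|I|$ is measured with numbers in binary.
The reachable part of the product of $\mathcal B$ and $\mathcal M$ is
an MDP. We write $S$ for its states, $p(s,a)(s')$ for its
probabilities, and $c_i(s,a)$, $d_i(s,a)$ for the expected costs of
one step.

\paragraph{Frequencies and regular instances.}
The \emph{frequency polytope} $P$ consists of all
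$x\in\R_{\ge0}^{S\times A}$ whose entries sum to $1$ and that satisfy
\begin{equation}\label{eq:flow}
  \sum_{a}x(s,a)=\sum_{s',a}x(s',a)\,p(s',a)(s)
  \qquad\text{for all } s\in S .
\end{equation}
Let $C_i(x)=\sum_{s,a}x(s,a)c_i(s,a)$ and
$D_i(x)=\sum_{s,a}x(s,a)d_i(s,a)$. An instance is \emph{regular} if
(i)~every pure memoryless strategy induces a Markov chain with a single
recurrent class, and (ii)~every $D_i$ is positive on $P$. These are the
conditions under which the fractional program of \cite[Def.~5]{EJ} is
set up, imposed on each ratio. Individual transitions may have $d_i=0$.
For a regular instance we put
\[
  F(x)=\sum_{i=1}^{k}\frac{C_i(x)}{D_i(x)} .
\]

For $x\in P$, let $\pi_x$ be the randomized memoryless strategy that
plays $a$ in $s$ with probability proportional to $x(s,a)$. In states
where all these numbers are $0$, it plays a fixed action.
By~\eqref{eq:flow}, the state marginal of $x$ is stationary for
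$\pi_x$. Under (i) it is the only stationary distribution, since two
disjoint closed classes of $\pi_x$ would also be closed under any pure
strategy that picks actions from the support of $\pi_x$.

\paragraph{Complexity.}
SETH~\cite{IP} implies that there is no $\eta>0$ such that
satisfiability of CNF formulas with $n$ variables and $m$ clauses is
decidable in time $2^{(1-\eta)n}\poly(n,m)$. We use only this
consequence. The problem $\HQ$ asks whether a given polynomial with
integer coefficients, in any number of variables, has a rational zero.

We need two standard algorithmic results. First, the first-order
theory of the reals has effective quantifier elimination, and its
existential sentences with a fixed number of variables and fixed
degree are decidable in polynomial time~\cite{BPR}. Second, consider a
convex function on a non-empty rational polytope. Suppose that its
value and gradient are computable in polynomial time at rational
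points and are at most exponential in the input size. Then the
ellipsoid method finds a rational point of the polytope whose value is
within $\eta$ of the minimum, in time polynomial in the input size and
$\log(1/\eta)$~\cite{GLS}.

\section{Synthesis with Sums of Ratio Objectives}

In this section we define the problems, give an example, and translate
systems into frequencies. We then state our theorems, which are proved
in Sections~\ref{sec:approx} and~\ref{sec:exact}.

\begin{defi}[Value and optimal system]
The \emph{value} of a system $\mathcal S$ in an instance $I$ is
$\Val(\mathcal S)=\E[\mathcal R_1+\dots+\mathcal R_k]$. We write
$\opt(I)$ for the infimum of the values of all systems. A system is
\emph{optimal} if its value is $\opt(I)$.
\end{defi}

\begin{defi}[Threshold, approximation, and existence problems]
The \emph{threshold problem} asks, given $I$ and $\theta\in\Q$,
whether $\opt(I)\le\theta$. The \emph{approximation problem} asks,
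given $I$ and $\eps=1/N$ with an integer $N\ge2$, for a rational number
between $\opt(I)$ and $(1+\eps)\opt(I)$. The \emph{existence problem}
asks whether $I$ has an optimal system.
\end{defi}

\paragraph{Server-client example.}
In every step, Client~1 sends four requests and Client~2 sends two.
The server favors one client, which gets two acknowledgments, and gives
one acknowledgment to the other. The $i$-th ratio compares the requests
of Client~$i$ with its acknowledgments. If Client~1 is favored with
frequency $t$, then the value is
\[
  \frac{4}{1+t}+\frac{2}{2-t}.
\]
The two memoryless systems have values $5$ and $4$. The minimum is
$(6+4\sqrt2)/3\approx3.89$, and it is attained only at $t=5-3\sqrt2$.
Since the frequencies of a finite-state system are rational, no system
is optimal.

\medskip
The next lemma shows that rationality is the only obstacle. The
round-robin construction in its proof is standard (cf.~\cite{Ross}).

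\begin{lem}[Systems and rational frequencies]\label{lem:freq}
Let $I$ be regular.
\begin{enumerate}
\item The value of every system is a convex combination of finitely
  many numbers $F(x)$ with $x\in P$ rational.
\item For every rational $x\in P$ there is a system with value $F(x)$.
  It stores the state of the product MDP and at most one cyclic
  counter per state. This description is computable from $I$ and $x$
  in polynomial time.
\end{enumerate}
Hence $\opt(I)=\min_P F$, and an optimal system exists if and only if
this minimum is attained at a rational point.
\end{lem}

\begin{proof}
A system and the product MDP form a finite Markov chain with rational
probabilities. Almost every run enters a recurrent class. The
stationary distribution of this class is rational and projects to a
rational $x\in P$. By the ergodic theorem, the average costs per step
tend to $C_i(x)$ and $D_i(x)>0$ on almost every run entering the
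class. On these runs $\mathcal R_i=C_i(x)/D_i(x)$. This proves the
first claim.

For the second claim, choose an integer $K\ge1$ such that $Kx$ is
integral, and let $K_s=\sum_aKx(s,a)$. If $K_s>0$, the system counts
the visits to $s$ modulo $K_s$ and plays $a$ for exactly $Kx(s,a)$ of
the counter values. Otherwise it plays the fixed action of $\pi_x$.
At all times, the number of uses of $(s,a)$ is within a constant of
$\pi_x(s)(a)$ times the number of visits to $s$. So the frequency
vector $x'$ of any reachable recurrent class splits the mass of each
state according to $\pi_x$. By~\eqref{eq:flow}, its state marginal is
stationary for $\pi_x$. Uniqueness gives $x'=x$.

The last statement follows because $F$ is continuous on $P$ and the
rational points are dense in $P$.
\end{proof}

\begin{thm}[Lower bounds for a fixed number of ratios]\label{thm:lower}
Fix $k\ge2$ and consider regular instances with $k$ ratios.
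\begin{enumerate}
\item The threshold problem is NP-complete.
\item Unless SETH fails, there is no $\delta>0$ for which the
  approximation problem can be solved in time
  $(1/\eps)^{(k-1)/2-\delta}\,\poly(|I|,\log(1/\eps))$.
\end{enumerate}
Both lower bounds hold when the environment is the fair coin, there
are two actions, and all costs lie in $\{0,\dots,10\}$.
\end{thm}

\begin{thm}[Matching upper bound]\label{thm:upper}
Fix $k\ge1$. On regular instances with $k$ ratios, the approximation
problem can be solved in time
$(1/\eps)^{(k-1)/2}\,\poly(|I|,\log(1/\eps))$. Within this time one can
also compute a system of value at most $(1+\eps)\opt(I)$, described as
in Lemma~\ref{lem:freq}.
\end{thm}

\begin{thm}[Existence of an optimal system]\label{thm:h10}
With $k$ part of the input, the existence problem for regular
instances is equivalent to $\HQ$ under computable many-one reductions.
This remains true for instances with one automaton state, one
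environment state, and positive costs.
\end{thm}

According to \cite{OpenAI}, no algorithm decides $\HQ$. Given that
result, Theorem~\ref{thm:h10} shows that no algorithm can return an
optimal system whenever there is one and report failure otherwise.

\section{Calculating an almost optimal system}\label{sec:approx}

We first reduce satisfiability to synthesis. For each clause in turn,
the system will present an assignment that satisfies this clause. An
automaton of polynomial size cannot check that these assignments are
equal. We let the objective do so: assignments are encoded by expected
values, and the sum of the ratios charges for their variance.

\subsection{Encoding an assignment in one random bit}

Fix $b\ge1$ and let $r_i=2^{i-1-b}$ for $1\le i\le b+1$. For
$\tau\in\{-1,1\}^b$ define
\[
  e_0(\tau)=0,\qquad
  e_i(\tau)=\tau_i\,(e_{i-1}(\tau)+r_i),\qquad
  e(\tau)=e_b(\tau).
\]
By induction on $i\ge1$, the values of $e_i$ are exactly the $2^i$ odd
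multiples of $r_1$ in $(-r_{i+1},r_{i+1})$. Hence $e$ is injective,
and distinct values of $e$ differ by at least $2^{1-b}$.

\begin{defi}[Relay]
A \emph{pattern} is a product $T=T_1\times\dots\times T_b$ of non-empty
subsets of $\{-1,1\}$. The \emph{relay} with pattern $T$ produces
$\sigma_0,\dots,\sigma_b\in\{-1,1\}$ as follows. The bit $\sigma_0$ is
a fresh coin toss. For $i=1,\dots,b$, the system picks
$\tau_i\in T_i$. If $\sigma_{i-1}=1$, then $\sigma_i=\tau_i$.
Otherwise $\sigma_i$ is a fresh coin toss. The \emph{outputs} are
\[
  Z=\sigma_b
  \qquad\text{and}\qquad
  Y=\sum_{i=1}^{b}r_i^2\,(2\sigma_{i-1}+1).
\]
\end{defi}

\begin{lem}[Outputs of a relay]\label{lem:relay}
Consider the relay with pattern $T$.
\begin{enumerate}
\item If the system plays a fixed $\tau\in T$, then $\E[Z]=e(\tau)$ and
  $\E[Y]=e(\tau)^2$.
\item For every strategy, possibly randomized and history-dependent,
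  and every $\lambda\in\R$,
  \[
    \E[\,Y-2\lambda Z+\lambda^2\,]\ \ge\ \dist(\lambda,e(T))^2 .
  \]
\end{enumerate}
\end{lem}

\begin{proof}
Put $Z_i=r_{i+1}\sigma_i$, $Y_0=0$, and
$Y_i=Y_{i-1}+2r_iZ_{i-1}+r_i^2$. Then $Z=Z_b$, $Y=Y_b$, and
$\E[Z_0]=0$. The number $Z_{i-1}+r_i$ equals $r_{i+1}$ if
$\sigma_{i-1}=1$ and equals $0$ otherwise. In both cases
$\tau_i(Z_{i-1}+r_i)$ is the conditional expectation of $Z_i$ given
the history and $\tau_i$. So
\begin{equation}\label{eq:relay}
  Z_{i-1}+r_i\ge0
  \qquad\text{and}\qquad
  \E[Z_i]=\E[\tau_i(Z_{i-1}+r_i)].
\end{equation}
For fixed $\tau$, induction gives $\E[Z_i]=e_i(\tau)$ and
$\E[Y_i]=(e_{i-1}(\tau)+r_i)^2=e_i(\tau)^2$. This is the first claim.

For the second claim, let
$\phi_i(\lambda)=\E[Y_i-2\lambda Z_i+\lambda^2]$ and $U_i=e_i(T)$.
Since $T$ is a product, $U_i=\bigcup_{s\in T_i}s\,(U_{i-1}+r_i)$. We
show by induction that $\phi_i(\lambda)\ge\dist(\lambda,U_i)^2$ for all
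$\lambda$. For $i=0$ both sides equal $\lambda^2$. For $i\ge1$, choose
$s\in T_i$ that maximizes $s\lambda$. By~\eqref{eq:relay} we have
$\lambda\E[Z_i]\le s\lambda\,\E[Z_{i-1}+r_i]$. Therefore
\begin{align*}
  \phi_i(\lambda)
  &\ge \E\big[Y_{i-1}+2r_iZ_{i-1}+r_i^2
        -2s\lambda(Z_{i-1}+r_i)+\lambda^2\big]\\
  &= \phi_{i-1}(s\lambda-r_i)\\
  &\ge \dist(s\lambda-r_i,U_{i-1})^2
   = \dist\big(\lambda,\,s(U_{i-1}+r_i)\big)^2
   \ge \dist(\lambda,U_i)^2 . \qedhere
\end{align*}
\end{proof}

\subsection{Reduction of satisfiability to synthesis}

Fix $k\ge2$. Let $\varphi$ be a CNF formula with $n$ variables and $m$
non-empty clauses, and let $b=\lceil n/(k-1)\rceil$. After adding
unused variables, we split the variables into $k-1$ blocks of size
$b$. An assignment is thus a tuple $(\tau^1,\dots,\tau^{k-1})$ of
vectors in $\{-1,1\}^b$. For a literal $\ell$ whose variable lies in
block $j$, let $T(\ell,j)$ be the pattern of all vectors that make
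$\ell$ true. For the other blocks, let $T(\ell,j)=\{-1,1\}^b$.

\begin{defi}[Instance for a formula]
The instance $I_\varphi$ has the fair coin as environment and the
actions $-1$ and $1$. Its automaton repeats a \emph{round} forever,
always starting it in the same state. In a round it does the following
for each clause.
\begin{enumerate}
\item It charges $1$ to $d_k$ and spends one step on each literal of
  the clause. It selects the first literal $\ell$ at which the system
  plays $1$, or the last literal if there is none.
\item For $j=1,\dots,k-1$ it runs the relay with pattern $T(\ell,j)$.
  The action of the system is taken as $\tau_i$, unless the pattern
  leaves no choice. For the outputs $Y$ and $Z$ of this relay it
  charges
  \[
    Y+5Z+6 \ \text{ to } c_j,\qquad
    Z+2 \ \text{ to } d_j,\qquad
    1-Z \ \text{ to } c_k .
  \]
\end{enumerate}
\end{defi}

The charge to $c_j$ is made in pieces and in expectation. We have
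\[
  Y+5Z+6=\sum_{i\,:\,\sigma_{i-1}=1}4r_i^2
         +\Big(1-\sum_{i=1}^{b}r_i^2\Big)+5(Z+1).
\]
The last piece is $0$ or $10$. Every other piece is a multiple $q$ of
$4^{-b}$ in $[0,1]$ that is determined by the position in the round and
the current bit of the relay. To charge it, the automaton reads $2b$
fresh coin tosses as a binary fraction in $[0,1)$ and charges $1$ if
the fraction is less than $q$. It spends these $2b$ steps for every
$i$, with $q=0$ if $\sigma_{i-1}=-1$.

All costs now lie in $\{0,\dots,10\}$ and all rounds have the same
length $\rho$. A state of the automaton consists of the position in
the round, the selected literal, the current bit, and the three-valued
status of a comparison. So $I_\varphi$ is computable in polynomial
time. The product state ``a round starts and the last toss was $1$''
is reachable from every state under every strategy, and every round
charges a positive amount to every $d_i$. So $I_\varphi$ is regular.

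\begin{lem}[Gap of the reduction]\label{lem:gap}
If $\varphi$ is satisfiable, then $\opt(I_\varphi)=4(k-1)$, and this
value is attained by a system with $\rho$ states. Otherwise
\[
  \opt(I_\varphi)\ \ge\ 4(k-1)+\frac{4^{-b}}{3m}.
\]
\end{lem}

\begin{proof}
Let $x\in P$. By~\eqref{eq:flow}, each position of the round has mass
$1/\rho$. Draw a state from $x$ conditioned on the first position, and
play $\pi_x$ for one round. By stationarity, the expected costs of this
round are $\rho\,C_i(x)$ and $\rho\,D_i(x)$. Let $Y_{\gamma j}$ and
$Z_{\gamma j}$ be the outputs of the relay for clause $\gamma$ and
block $j$, and put
\[
  y_j=\frac1m\sum_\gamma\E[Y_{\gamma j}],\qquad
  z_j=\frac1m\sum_\gamma\E[Z_{\gamma j}]\in[-1,1].
\]
Since $(z+2)(z+3)=z^2+5z+6$, we obtain
\begin{equation}\label{eq:F}
  F(x)=\sum_{j=1}^{k-1}\frac{y_j+5z_j+6}{z_j+2}
       +\sum_{j=1}^{k-1}(1-z_j)
      =4(k-1)+\sum_{j=1}^{k-1}\frac{y_j-z_j^2}{z_j+2}.
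\end{equation}
Moreover,
\[
  y_j-z_j^2=\frac1m\sum_\gamma\Delta_{\gamma j},
  \qquad\text{where }
  \Delta_{\gamma j}=\E[\,Y_{\gamma j}-2z_jZ_{\gamma j}+z_j^2\,].
\]
The literal $\ell_\gamma$ selected for $\gamma$ is fixed before the
relays of $\gamma$ begin. We condition on the history at the start of
a relay and apply Lemma~\ref{lem:relay} with the constant
$\lambda=z_j$. This gives
\begin{equation}\label{eq:Delta}
  \Delta_{\gamma j}\ \ge\
  \E\big[\dist\big(z_j,e(T(\ell_\gamma,j))\big)^2\big]\ \ge\ 0 .
\end{equation}
In particular $F\ge4(k-1)$ on $P$.

Suppose that $\varphi$ is unsatisfiable. For each $j$, choose $\tau^j$
such that $e(\tau^j)$ is as close to $z_j$ as possible. Every other
value of $e$ then has distance at least $2^{-b}$ from $z_j$. The
assignment $(\tau^1,\dots,\tau^{k-1})$ falsifies some clause $\gamma$.
Whenever $\ell_\gamma$ belongs to block $j$, we have
$\tau^j\notin T(\ell_\gamma,j)$, so the squared distance
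in~\eqref{eq:Delta} is at least $4^{-b}$. As $\ell_\gamma$ always
belongs to some block, $\sum_j\Delta_{\gamma j}\ge4^{-b}$. With
$1\le z_j+2\le3$, Equation~\eqref{eq:F} yields
$F(x)\ge4(k-1)+4^{-b}/(3m)$. Lemma~\ref{lem:freq} turns this into the
claimed bound.

Suppose that $(\tau^1,\dots,\tau^{k-1})$ satisfies $\varphi$. Consider
the system that selects a true literal in each clause and plays
$\tau^j$ in each relay for block $j$. It only needs to know the
position in the round. Its rounds are independent and identically
distributed, so each ratio is almost surely the ratio of the expected
costs of one round. Hence its value is given by the right-hand side
of~\eqref{eq:F}. By Lemma~\ref{lem:relay}, $z_j=e(\tau^j)$ and
$y_j=z_j^2$, so the value is $4(k-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
NP-hardness follows from Lemma~\ref{lem:gap}. For membership in NP,
note that $F(x)$ depends only on the image of $x$ under the linear map
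$(C_1,D_1,\dots,C_k,D_k)$ to $\R^{2k}$. By Carath\'eodory's theorem,
the minimum of $F$ is attained at a convex combination of $2k+1$
vertices of $P$. Vertices have polynomial size, so we can guess these
points and check that they lie in $P$. After clearing the positive
denominators, the statement that some convex combination of them has
$F\le\theta$ is an existential sentence with $2k+1$ variables and
degree at most $k$. It can be decided in polynomial time.

For the second claim, let $\eps=4^{-b}/(12km)$. Then
\[
  (1+\eps)\cdot4(k-1)<4(k-1)+\frac{4^{-b}}{3m},
\]
so a solution of the approximation problem for $I_\varphi$ decides
whether $\varphi$ is satisfiable. We may assume $\delta<(k-1)/2$. The
supposed algorithm then decides satisfiability in time
\[
  4^{\,b((k-1)/2-\delta)}\,\poly(n,m)
  =2^{(1-2\delta/(k-1))\,n}\,\poly(n,m),
\]
which contradicts SETH.
\end{proof}

The coin is essential here. If the environment is deterministic, the
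vertices of $P$ are given by simple cycles. For fixed $k$ and bounded
costs, the cost vectors of all closed walks of length at most $|S|$ can
be tabulated in polynomial time. The guess in the proof above can then
be replaced by exhaustive search, and the threshold problem is in~P.

\subsection{From sums of ratios to convex programs}

We now show that the exponent in Theorem~\ref{thm:lower} is attained.
One ratio can be made linear by the transformation of Charnes and
Cooper~\cite{CC}. Each of the others becomes convex when we add the
square of a single affine form.

\begin{lem}[Making a ratio convex]\label{lem:convex}
For every $t\in\R$, the function
$g_t(u,v)=u/v+\frac12(u+v-t)^2$ is convex on
$\{(u,v): u\ge0,\ v\ge1\}$.
\end{lem}

\begin{proof}
Its Hessian is
$\begin{pmatrix}1&1-v^{-2}\\ 1-v^{-2}&1+2uv^{-3}\end{pmatrix}$.
The diagonal entries are at least $1$ and the other entries lie in
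$[0,1]$, so it is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:freq}, it suffices to find a rational $x\in P$ with
$F(x)\le(1+\eps)\opt(I)$. By linear programming we compute the minimum
and the maximum over $P$ of $\sum_iC_i$ and of each $D_i$. If the
minimum of $\sum_iC_i$ is $0$, we have found a point with $F=0$.
Otherwise we obtain an integer $\Lambda\le\poly(|I|)$ such that all
these functions take values in $[2^{-\Lambda},2^{\Lambda}]$. Then
$\opt(I)$ and all quotients $D_i/D_k$ lie in
$J=[2^{-2\Lambda},2^{2\Lambda}]$.

Let $P'=\{x/D_k(x):x\in P\}$. This is the rational polytope defined by
$x\ge0$, Equation~\eqref{eq:flow}, and $D_k(x)=1$. Since $F$ is
invariant under scaling, we may minimize over $P'$.

Let $h=\lceil\sqrt{k/\eps}\,\rceil$. We enumerate all powers of two
$V,\beta_1,\dots,\beta_{k-1}\in J$ and all
$t_1,\dots,t_{k-1}\in\{0,1/h,2/h,\dots,4\}$. For each choice we put
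$u_i=C_i/(V\beta_i)$, $v_i=D_i/\beta_i$, and
\[
  \Phi=\frac{C_k}{V}+\sum_{i<k}g_{t_i}(u_i,v_i).
\]
On $P'$ we have
\begin{equation}\label{eq:Phi}
  \Phi=\frac FV+\frac12\sum_{i<k}(u_i+v_i-t_i)^2\ \ge\ \frac FV .
\end{equation}
By Lemma~\ref{lem:convex}, $\Phi$ is convex on the polytope
$\{x\in P': v_i(x)\ge1\text{ for all }i<k\}$, where its value and
gradient are at most exponential in $|I|$. If this polytope is
non-empty, we minimize $\Phi$ on it up to an additive error $\eps/4$.
Among all points found, we take one with the least value of $F$ and
scale it back into $P$.

For correctness, let $x^*\in P'$ minimize $F$. Some choice satisfies
$\opt(I)\le V\le2\,\opt(I)$ and $1\le v_i(x^*)\le2$ for all $i<k$.
Each ratio is at most $V$ at $x^*$, so $0\le u_i(x^*)\le v_i(x^*)$.
Hence we can also choose each $t_i$ within $1/(2h)$ of
$u_i(x^*)+v_i(x^*)$. By~\eqref{eq:Phi},
\[
  \Phi(x^*)\le\frac{\opt(I)}{V}+\frac{k}{8h^2}
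           \le\frac{\opt(I)}{V}+\frac\eps8 .
\]
The point $x$ found for this choice therefore satisfies
\[
  F(x)\le V\Phi(x)\le\opt(I)+\tfrac38\eps V\le(1+\eps)\opt(I).
\]
We solve at most $(4\Lambda+1)^k(4h+1)^{k-1}$ convex programs, each in
time $\poly(|I|,\log(1/\eps))$. For fixed $k$ this is the claimed
bound.
\end{proof}

\section{Deciding whether a best system exists}\label{sec:exact}

With two ratios, an irrational optimal value is the only reason why a
regular instance can lack an optimal system. Indeed, let
$\theta=\opt(I)$ be rational. Then the minimizers of $F$ on $P$ are
those of the quadratic function $C_1D_2+C_2D_1-\theta D_1D_2$, and a
rational quadratic function attains its minimum over a rational
polytope at a rational point~\cite{Vav90}. With more ratios, the
minimizers can be made to obey arbitrary polynomial equations.

\subsection{Equations as sums of ratios}

We call a function of real variables a \emph{penalty} if it is
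non-negative on the non-negative orthant and is a sum of ratios of
affine forms with integer coefficients, where each denominator has
non-negative coefficients and a positive constant term. Penalties are
closed under sums. They are also closed under substituting affine forms
with coefficients in $\N$ for the variables.

\begin{lem}[Penalties for a line and a parabola]\label{lem:penalty}
There are penalties $H$ and $G$ such that, for all $p,q\ge0$, we have
$H(p,q)=0$ if and only if $q=p$, and $G(p,q)=0$ if and only if $q=p^2$.
\end{lem}

\begin{proof}
Take $H=\frac{1+p}{1+q}+\frac{1+q}{1+p}-2
=\frac{(p-q)^2}{(1+p)(1+q)}$. For $G$, let
\[
  u=q+8p+14,\qquad v=q+6p+10,\qquad w=q+4p+2,
\]
and define
\[
  G=\frac{w}{u-v}+\frac{w}{u+v}+\frac{u}{v-w}-\frac{u}{v+w}
    -\frac{4w}{u-w}-\frac{4w}{u+w}.
\]
All six denominators have the required form. For $p,q\ge0$, the numbers
$\alpha=u^2-v^2$ and $\beta=v^2-w^2$ are positive. Adding the terms in
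pairs gives
\[
  G=2uw\Big(\frac1\alpha+\frac1\beta-\frac4{\alpha+\beta}\Big)
   =\frac{2uw\,(\alpha-\beta)^2}{\alpha\beta(\alpha+\beta)} .
\]
Finally, $u=v+(2p+4)$ and $w=v-(2p+8)$, so
\[
  \alpha-\beta=u^2+w^2-2v^2=-8v+(2p+4)^2+(2p+8)^2=8(p^2-q).\qedhere
\]
\end{proof}

\subsection{Reduction of Diophantine equations to synthesis}

Frequencies are bounded, while the zeros of a polynomial need not be.
We also want to know the optimal value in advance. Both difficulties
disappear if we move the points at infinity to a place with an
irrational coordinate. This is in the spirit of R.~Robinson's reduction
of $\HQ$ to homogeneous equations (see~\cite{Smo}).

\begin{lem}[Bounded form of $\HQ$]\label{lem:bounded}
From $f\in\Z[X_1,\dots,X_n]$ one can compute
$\hat f\in\Z[t_0,\dots,t_n]$ with the following properties.
\begin{enumerate}
\item $\hat f$ has a real zero in $[0,2]^{n+1}$.
\item If $f$ has a rational zero, then $\hat f$ has a rational zero in
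  $[0,2]^{n+1}$.
\item If $\hat f$ has a rational zero, then so has $f$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\omega=t_0^2-2$, choose a positive integer $d>\deg f$, and put
\[
  \hat f=\omega^{d}\,
  f\Big(\frac{t_1-1}{\omega},\dots,\frac{t_n-1}{\omega}\Big).
\]
This is a polynomial divisible by $\omega$, so it vanishes whenever
$t_0=\sqrt2$. If $X$ is a rational zero of $f$, we choose a rational
$t_0\in[0,2]$ so close to $\sqrt2$ that all $t_i=1+\omega X_i$ lie in
$[0,2]$. The third property holds because $\omega\ne0$ for rational
$t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:h10}]
Given $f$, write $\hat f=f^+-f^-$, where $f^+$ and $f^-$ have
coefficients in $\N$. Compute both by a circuit of additions and
multiplications with inputs $0,1,t_0,\dots,t_n$. We introduce a
variable for each gate. An addition gate $t$ with inputs $p,q$
contributes the equation $t=p+q$. A multiplication gate $t$ with inputs
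$p,q$ contributes two more variables $p',q'$ and the equations
\[
  p'=p^2,\qquad q'=q^2,\qquad p'+q'+2t=(p+q)^2 .
\]
A last equation says that the two outputs are equal. Let
$t_0,\dots,t_N$ be all the variables. By Lemma~\ref{lem:penalty}, there
is a penalty $\Psi(t_0,\dots,t_N)$ whose non-negative zeros are exactly
the non-negative solutions of these equations.

Every such solution restricts to a zero of $\hat f$. Conversely, every
zero of $\hat f$ in $[0,2]^{n+1}$ extends to a non-negative solution,
which is rational if the zero is. In this extension every variable is
a polynomial in $t_0,\dots,t_n$ with coefficients in $\N$. So the sum
of all variables is at most the integer $K$ obtained by evaluating
these polynomials at $(2,\dots,2)$ and adding the results.

Take one automaton state, one environment state, and the actions
$0,\dots,N+1$. Then $P$ is the simplex of action frequencies
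$(x_0,\dots,x_{N+1})$. In $\Psi$, substitute $Kx_a$ for $t_a$, and
multiply the constant term of each affine form by $\sum_ax_a=1$. Each
summand becomes a ratio of integer linear forms in $x$ whose
denominator has only positive coefficients. Adding a large enough
integer to the summand makes the coefficients of its numerator
positive as well. We use the coefficients of the $i$-th summand as the
costs $c_i$ and $d_i$ of the actions. The resulting instance is
regular and satisfies
\[
  F(x)=\theta+\Psi(Kx_0,\dots,Kx_N)\qquad\text{for all }x\in P,
\]
where $\theta$ is the sum of the added integers. By the first part of
Lemma~\ref{lem:bounded}, $\min_PF=\theta$. By the other two parts, this
minimum is attained at a rational point if and only if $f$ has a
rational zero. By Lemma~\ref{lem:freq}, this holds if and only if an
optimal system exists.

For the reverse reduction, let $I$ be any regular instance. Quantifier
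elimination computes the algebraic number $\theta=\min_PF$, and we can
test whether it is rational. If it is not, no rational point attains
it, and we output the constant polynomial $1$. Otherwise an optimal
system exists if and only if the conditions $x\in P$ and $F(x)=\theta$
have a rational solution. We clear the denominators, which are positive
on $P$. By Lagrange's theorem, we can express $x(s,a)\ge0$ by writing
$x(s,a)$ as a sum of four rational squares. Summing the squares of all
resulting equations gives a single polynomial.
\end{proof}

\section{Conclusions and Future Work}

We have shown that the tractability of average-case synthesis for
ratio objectives depends on having a single ratio. On regular
instances, a second ratio already makes the threshold problem
NP-complete and can leave no finite-state system optimal. For a fixed
number $k\ge2$ of ratios, approximation remains possible, and under
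SETH the best exponent of $1/\eps$ is exactly $(k-1)/2$. For unbounded
$k$, the existence of an optimal system is equivalent to $\HQ$.

Our lower bounds apply to every class that contains the regular
instances, but we have proved the upper bounds for regular instances
only. It remains to extend them to multichain MDPs and to denominators
that can vanish in the long run. It also remains to determine for which
fixed $k\ge3$ the existence problem is decidable.

\end{document}
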